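# The gain and resolution needed for global nudging of Gray–Scott dynamics at large diffusion ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nudging reconstructs a solution of the Gray–Scott system by feeding its averages over cells of side $H$ into a copy of the model, with gains $\mu_u$ and $\mu_v$. We determine, up to absolute constants, the gain and resolution needed to recover every solution from every admissible initial guess. We treat the continuous problem on the unit square with exact data, rates $F,k\le1$, reactant diffusivity $d_u\le F$, and a large ratio $\rho=d_u/d_v$. We prove three results. (i) If $\min\{\mu_v,d_vH^{-2}\}\le c\rho/\log\rho$, then for every $\mu_u$ some nonnegative guess never synchronizes, even with the constant true state $(1,0)$. (ii) If $\min\{\mu_v,d_vH^{-2}\}\ge C\rho/\log\rho$ and $\mu_u=0$, every admissible guess synchronizes with every solution at the rate $F$. The least number of cells is therefore of order $d_u/(d_v^2\log\rho)$. (iii) For stationary true states, this cost comes from the algorithm: once the reaction term is clipped, order $(F+k)/d_v$ cells suffice.

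## 1. Introduction

We ask how few measurements suffice when nudging is used to reconstruct a solution of the Gray–Scott system

$$
\begin{cases}
\partial_tu=d_u\Delta u-uv^2+F(1-u),\\
\partial_tv=d_v\Delta v+uv^2-(F+k)v,
\end{cases}\tag{1.1}
$$

on $D=(0,1)^2$ with homogeneous Neumann conditions. All four constants are positive. The reactant $u$ is supplied at the rate $F$, and the autocatalyst $v$ is removed at the rate $F+k$. We write $\rho:=d_u/d_v$.

The model goes back to Gray and Scott [9], and Pearson [18] explored its patterns numerically. At large $\rho$ it has localized spots, which were analyzed by Muratov and Osipov [15] and by Wei and Winter [22].

The nudging algorithm of Azouani, Olson and Titi [2] relaxes a copy of the model towards coarse observations. Sufficient conditions for the success of such feedback are known for scalar reaction-diffusion equations [3], for abstract semilinear parabolic equations [4], and for FitzHugh–Nagumo networks with one observed component [20]. For observations given by a projection, the gain need not be bounded above [5]. In the other direction, Titi and Victor [21] show that nudging fails for several non-dissipative systems. For (1.1), there is also an observer in one dimension [6] and a local stabilization theorem for steady states [17].

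The closest work is that of Randrianasolo [19], who nudges (1.1) with averages over cells of side $H$ and gains $\mu_u,\mu_v$. Theorem 4.5 there asks for a gain $\bar\mu>2(v_{\max}^2+2v_{\max})-F$ and for $\bar\mu H^2\lesssim\min\{d_u,d_v\}$. Here $v_{\max}$ bounds both the true and the nudged autocatalyst. The experiments in [19] also succeed with $\mu_u=0$. For $d_u\ge d_v$, these conditions do not involve $d_u$ explicitly, and they suggest that order $1/d_v$ cells are enough. We know of no earlier lower bound on the gain or the resolution for this problem.

Our aim is to find how far these conditions can be relaxed if all solutions and all admissible guesses are to be covered. Suppose that $F,k\le1$, that $d_u\le F$, and that $\rho$ is large in terms of $F$. We show that the threshold is

$$
\min\{\mu_v,\ d_vH^{-2}\}\asymp\frac{\rho}{\log\rho}.\tag{1.2}
$$

Below it, no value of $\mu_u$ works. Above it, $\mu_u=0$ works, with no condition on amplitudes and no upper bound on $\mu_v$. Thus faster diffusion of the reactant forces finer observation of the autocatalyst.

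The lower bound holds for the true state $(1,0)$, which is linearly stable and is determined by its cell averages. The obstruction is created by the nudged system itself. Heuristically, feedback of strength $\lambda$ cannot remove a spot of height $\lambda$ and width $(d_v/\lambda)^{1/2}$. Such a spot consumes reactant at the rate $\lambda d_v$, while planar diffusion supplies up to $d_u/\log\rho$. This balance is familiar from [15, 22]. Those constructions start from a positive radial profile, which is not available here, because cell-average feedback preserves neither sign nor radial symmetry.

We use instead a threshold argument, as in [16], and control it by means of concentration-compactness [12] and the countability of the critical levels of analytic functionals [7]. The upper bound uses the heat kernel comparison of Martin and Pierre [14] and the Khas'minskii argument for Kato-class potentials [1]. The idea that a bounded reactant limits the reaction on parabolic cylinders appears in [11]. Making a nonlinearity globally Lipschitz, as in our last result, is a standard device for observers [8].

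Section 2 fixes the notation. Section 3 describes the algorithms and proves two linear estimates that are uniform in the gain. Section 4 states and proves the results, and Section 5 discusses their limits.

## 2. Preliminaries

### 2.1. Functional settings and notations

We write $\|\cdot\|_p$ for the $L^p$ norm, $(\cdot,\cdot)$ for the $L^2$ product, and $\|\cdot\|_{p\to q}$ for operator norms. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

Let $\mathbb T_L=(\mathbb R/2L\mathbb Z)^2$ and $\mathbb T_\infty=\mathbb R^2$. By reflection, the Neumann problem on $(0,L)^2$ is the problem on $\mathbb T_L$ for functions that are even in each variable. For $1\le L\le\infty$, the Gagliardo–Nirenberg and Agmon inequalities on $\mathbb T_L$ read

$$
\begin{gathered}
\|w\|_3^3\le C\|w\|_2^2\|w\|_{H^1},\qquad \|w\|_4^2\le C\|w\|_2\|w\|_{H^1},\\
\|w\|_\infty^2\le C\|w\|_2\|\Delta w\|_2+CL^{-2}\|w\|_2^2 .
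\end{gathered}\tag{2.1}
$$

Let $P_\sigma=e^{\sigma\Delta}$ be the Neumann heat semigroup on $D$, with kernel $\Gamma_\sigma$. This kernel is a sum of planar Gaussians $(4\pi\sigma)^{-1}e^{-|z|^2/4\sigma}$, so

$$
\sigma\mapsto\sigma\,\Gamma_\sigma(x,y)\quad\text{is nondecreasing.}\tag{2.2}
$$

### 2.2. Solutions

**Definition 2.1.** A pair $(u_0,v_0)\in L^\infty(D)^2$ is *admissible* if $0\le u_0\le1$ and $v_0\ge0$. A *truth* is a solution of (1.1) with admissible initial data.

These are the conditions on the initial data used in [19].

Every system below is a heat system with a locally Lipschitz nonlinearity on $L^\infty$. We use the standard theory of its mild solutions [10]. They are unique, depend continuously on the data, and continue as long as they are bounded. For $t>0$ they are $C^1$ in time with values in $L^2$, and continuous with values in $H^2$. By the maximum principle, a truth satisfies $0\le u\le1$ and $v\ge0$.

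## 3. Data assimilation algorithms

### 3.1. The finite volume interpolant

Let $\mathcal I_h$ replace a function by its mean on each cell of the square grid with vertices $h\mathbb Z^2$. On $\mathbb T_L$ with $L<\infty$ we require $L/h\in\mathbb N$. The operator $\mathcal I_h$ is an orthogonal projection, and the Poincaré inequality on a square gives $\|w-\mathcal I_hw\|_2^2\le\pi^{-2}h^2\|\nabla w\|_2^2$. Hence, for $m\ge0$,

$$
\tfrac12\|\nabla w\|_2^2+m\|\mathcal I_hw\|_2^2\ge\min\{m,h^{-2}\}\|w\|_2^2.\tag{3.1}
$$

We also need a smooth function with prescribed cell means. Fix $b\in C_c^\infty((0,1)^2)$ with $\int b=1$. On each cell, let $\mathcal E_hw$ be the rescaled copy of $b$ multiplied by the mean of $w$ over that cell. Then

$$
\mathcal I_h\mathcal E_h=\mathcal I_h,\qquad \|\nabla^j\mathcal E_hw\|_2\le Ch^{-j}\|\mathcal I_hw\|_2\quad(j=0,1,2).\tag{3.2}
$$

Put $A_{m,h}:=-\Delta+m\mathcal I_h$. This operator is self-adjoint with domain $H^2$.

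**Lemma 3.1.** *On $\mathbb T_L$, $1\le L\le\infty$, and for all $m\ge0$ and $h$,*

$$
\|e^{-tA_{m,h}}\|_{1\to2}=\|e^{-tA_{m,h}}\|_{2\to\infty}\le C(t^{-1/2}+L^{-1}).
$$

*Proof.* Write $A=A_{m,h}$. We claim that $m\|\mathcal I_hw\|_2\le C\|Aw\|_2$. If $m\le h^{-2}$, this follows from $A\ge m$. Otherwise (3.1) gives $h^{-2}\|w\|_2\le\|Aw\|_2$, and (3.2) gives

$$
m\|\mathcal I_hw\|_2^2=(Aw,\mathcal E_hw)+(w,\Delta\mathcal E_hw)\le C\|Aw\|_2\|\mathcal I_hw\|_2 .
$$

This proves the claim, and so $\|\Delta w\|_2\le C\|Aw\|_2$. Now use (2.1), the bound $\|Ae^{-tA}\|_{2\to2}\le1/t$, and duality. ∎

**Lemma 3.2.** *Let $\min\{m,h^{-2}\}=1$, and let $w(t)=e^{-tA_{m,h}}w_0$ on $\mathbb R^2$. Then*

$$
\int_0^\infty\big(\|w(t)\|_1+m\|\mathcal I_hw(t)\|_1\big)\,dt\le C\|w_0\|_1 .
$$

*Proof.* Write $\|w\|_\omega=\int\omega|w|$, where either $\omega=1$ or $\omega(x)=e^{|x-y|}$ for some $y$. Put $z=m\mathcal I_hw$, so that

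$$
w(t)=e^{t\Delta}w_0-\int_0^te^{(t-s)\Delta}z(s)\,ds .
$$

*Short times.* We first find an absolute $t_1\in(0,1]$ such that

$$
\sup_{t\le t_1}\|w(t)\|_\omega+\int_0^{t_1}\|z\|_\omega\,dt\le C\|w_0\|_\omega.\tag{3.3}
$$

Since $h\le1$, the operators $\mathcal I_h$ and $e^{t\Delta}$, $t\le1$, are uniformly bounded for $\|\cdot\|_\omega$. This proves (3.3) when $m=1$, and shows that its left side is always finite.

Let now $m>1$, so that $h=1$. The integral of a Laplacian over a cell is the flux through its edges. Summing the fluxes of the heat kernel along each grid line gives, for $s\le1$,

$$
\|\mathcal I_1\Delta e^{s\Delta}\xi\|_\omega\le C\int\omega(x)|\xi(x)|\,\Phi(s,x)\,dx,\qquad
\Phi(s,x):=\sum_j\frac{r_j}{s^{3/2}}\,e^{r_j-r_j^2/4s}.
$$

Here the $r_j$ are the distances from $x$ to the grid lines. Direct integration gives $\int_0^1\Phi(s,x)\,ds\le C$, and $\int_K\Phi(s,x)\,dx\le Cs^{-1/2}$ for every cell $K$. Since $z$ is constant on cells,

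$$
\int_0^1\|\mathcal I_1\Delta e^{s\Delta}w_0\|_\omega\,ds\le C\|w_0\|_\omega,\qquad
\|\mathcal I_1\Delta e^{s\Delta}z\|_\omega\le Cs^{-1/2}\|z\|_\omega .
$$

Applying $\partial_t\mathcal I_1$ to the formula for $w$, we get

$$
m^{-1}\partial_tz+z=\mathcal I_1\Delta e^{t\Delta}w_0-\int_0^t\mathcal I_1\Delta e^{(t-s)\Delta}z(s)\,ds .
$$

Here $z(0)=m\mathcal I_1w_0$, and the kernel $me^{-mt}$ has integral one. Therefore

$$
\int_0^{t_1}\|z\|_\omega\,dt\le C\|w_0\|_\omega+C\sqrt{t_1}\int_0^{t_1}\|z\|_\omega\,dt ,
$$

which gives (3.3) for small $t_1$.

*Long times.* By linearity we may assume that $w_0$ is supported in a unit square with center $y$. Iterating (3.3) with $\omega=e^{|x-y|}$ gives $\|w(t)\|_\omega\le Ce^{C't}\|w_0\|_1$. By (3.1) and Lemma 3.1, also $\|w(t)\|_2\le Ce^{-t}\|w_0\|_1$ for $t\ge1$.

Use the second bound on the disc $|x-y|\le(C'+1)t$ and the first outside it. This gives $\|w(t)\|_1\le C(1+t)e^{-t}\|w_0\|_1$. Finally, sum (3.3) with $\omega=1$ over consecutive intervals of length $t_1$. ∎

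### 3.2. Continuous data assimilation

Let $1/H\in\mathbb N$ and $\mu_u,\mu_v\ge0$. Given a truth $(u,v)$, the algorithm of [19] solves

$$
\begin{cases}
\partial_t\tilde u=d_u\Delta\tilde u-\tilde u\tilde v^2+F(1-\tilde u)+\mu_u\mathcal I_H(u-\tilde u),\\
\partial_t\tilde v=d_v\Delta\tilde v+\tilde u\tilde v^2-(F+k)\tilde v+\mu_v\mathcal I_H(v-\tilde v),
\end{cases}\tag{3.4}
$$

with Neumann conditions and an admissible guess $(\tilde u_0,\tilde v_0)$. We denote the errors by $e=\tilde u-u$ and $f=\tilde v-v$, and define the effective gains

$$
\Lambda_u:=\min\{\mu_u,d_uH^{-2}\},\qquad\Lambda_v:=\min\{\mu_v,d_vH^{-2}\}.
$$

**Definition 3.3.** The algorithm is *globally synchronizing* if, for every truth and every admissible guess, its solution is global and $\|e(t)\|_2+\|f(t)\|_2\to0$.

The feedback can make $\tilde v$ negative. This happens, for example, if $v=0$, $\mu_v>0$, and $\tilde v_0$ vanishes on an open part of a cell on which its mean is positive. We therefore assume no invariant region for $\tilde v$.

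### 3.3. A clipped scheme

For $\Theta>0$ put

$$
r_\Theta(u,v):=\int_0^{v^+}2\min\{u^+s,\Theta\}\,ds .
$$

This function is nondecreasing in $u$ and $2\Theta$-Lipschitz in $v$. It equals $uv^2$ when $u,v\ge0$ and $uv\le\Theta$.

**Algorithm 3.4.** Solve (3.4) with $\mu_u=0$ and with $r_\Theta(\tilde u,\tilde v)$ in place of $\tilde u\tilde v^2$ in both equations.

## 4. Main results

We first prove the lower bound, then the matching upper bound, and finally the result for the clipped scheme.

### 4.1. Failure of synchronization below the threshold

**Theorem 4.1 (Lower bound).** *There is an absolute constant $c_0\in(0,1)$ with the following property. Put $\lambda:=F+k+\Lambda_v$, and assume that*

$$
d_u\le F,\qquad\rho\ge\frac1{c_0},\qquad
\varepsilon:=\frac\lambda\rho\log\Big(2+\frac{\rho\lambda}{F+\Lambda_u}\Big)\le c_0 .
$$

*Let the truth be $(u,v)\equiv(1,0)$. Then there is a guess with $\tilde u_0=1$ and $0\le\tilde v_0\le\lambda/c_0$ for which the solution of (3.4) is global and satisfies*

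$$
c_0\lambda d_v\le\|\tilde v(t)\|_2^2\le\lambda d_v/c_0\qquad\text{for all }t\ge1/\lambda .
$$

We begin by rescaling. Put $L=(\lambda/d_v)^{1/2}$ and

$$
\tilde u(t,x)=1+p(\lambda t,Lx),\qquad\tilde v(t,x)=\lambda g(\lambda t,Lx).
$$

Extend $p$ and $g$ evenly to $\mathbb T_L$. All norms in the rest of this subsection are taken there. Set

$$
h=LH,\qquad\kappa=\frac{F+k}\lambda,\qquad m=\frac{\mu_v}\lambda,\qquad\nu=\frac{F+\Lambda_u}\lambda .
$$

Then (3.4) becomes

$$
\partial_tg+\mathcal Ag=(1+p)g^2,\qquad
\partial_tp+\mathcal Bp=-\lambda(1+p)g^2,\qquad p(0)=0,\tag{4.1}
$$

where $\mathcal A=A_{m,h}+\kappa$ and $\mathcal B=\rho A_{\mu_u/(\lambda\rho),h}+F/\lambda$. The definitions and the assumption $d_u\le F$ give

$$
\kappa+\min\{m,h^{-2}\}=1,\qquad L^2\ge\rho,\qquad\nu L^2\ge\rho.\tag{4.2}
$$

Define

$$
Q(w)=\|\nabla w\|_2^2+\kappa\|w\|_2^2+m\|\mathcal I_hw\|_2^2,\qquad J(w)=\frac12Q(w)-\frac13\int w^3 .
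$$

Thus $Q$ is the quadratic form of $\mathcal A$. By (3.1),

$$
Q(w)\ge\tfrac12\|\nabla w\|_2^2+\|w\|_2^2,\qquad\mathcal B\ge\nu.\tag{4.3}
$$

The proof rests on three lemmas. Lemma 4.2 shows that $p$ is small, so that $g$ nearly follows the gradient flow of $J$. A small perturbation could still raise $J$ over a long time, and Lemma 4.3 supplies energy levels at which this is impossible. Lemma 4.4 provides a segment of nonnegative guesses.

**Lemma 4.2.** *Let a solution of (4.1) satisfy $\|g\|_2^2+\|g\|_4^2\le M$ on $[0,T)$, where $\varepsilon M\le c$. Then $\|p\|_\infty\le C\varepsilon M\le\frac12$ on $[0,T)$. If $T<\infty$, the solution extends beyond $T$.*

*Proof.* For $s\le1/\rho$, Lemma 3.1 gives $\|e^{-s\mathcal B}\|_{2\to\infty}\le C(\rho s)^{-1/2}$. Splitting the semigroup into three equal factors and using (4.3), we also get

$$
\|e^{-s\mathcal B}\|_{1\to\infty}\le C\big((\rho s)^{-1}+L^{-2}\big)e^{-\nu s/3}.
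$$

As long as $|p|\le1$, Duhamel's formula and (4.2) yield

$$
\|p\|_\infty\le C\lambda M\Big[\int_0^{1/\rho}\frac{ds}{\sqrt{\rho s}}+\int_{1/\rho}^\infty\Big(\frac1{\rho s}+\frac1{L^2}\Big)e^{-\nu s/3}ds\Big]
\le\frac{C\lambda M}\rho\log\Big(2+\frac\rho\nu\Big).
$$

The right side is $C\varepsilon M$, so the first claim follows by continuity. Then $(1+p)g^2$ is bounded in $L^2$, and Lemma 3.1 keeps $g$ bounded on bounded time intervals. ∎

We prove the theorem by contradiction. If it fails for $c_0=1/n$ for every $n\ge2$, we obtain a sequence of parameters with

$$
\rho_n\to\infty,\qquad L_n\to\infty,\qquad\varepsilon_n\to0 .
$$

Passing to a subsequence, we may assume that $\kappa_n,m_n,h_n$ have limits $\kappa_*,m_*,h_*$ in $[0,\infty]$. For the rest of this subsection, constants may depend on the sequence but not on $n$. We often omit the index $n$.

**Lemma 4.3.** *There is a countable set $\Sigma\subset[0,\infty)$ with the following property. For every $E\in\mathbb R\setminus\Sigma$ and $M>0$ there is $\eta>0$ such that, for all large $n$,*

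$$
w\in H^2(\mathbb T_{L_n}),\quad Q_n(w)\le M,\quad J_n(w)=E
\quad\Longrightarrow\quad\|\mathcal A_nw-w^2\|_2\ge\eta .
$$

*Proof.* *The limit functional.* We define a closed subspace $X\subset H^1(\mathbb R^2)$ and a quadratic form $Q_*$ in three cases.

1. If $h_*\in\{0,\infty\}$, let $X=H^1$ and $Q_*(w)=\|w\|_{H^1}^2$.
2. If $0<h_*<\infty$ and $m_*<\infty$, let $X=H^1$ and $Q_*(w)=\|\nabla w\|_2^2+\kappa_*\|w\|_2^2+m_*\|\mathcal I_{h_*}w\|_2^2$.
3. If $0<h_*<\infty$ and $m_*=\infty$, let $X=\{w\in H^1:\mathcal I_{h_*}w=0\}$ and $Q_*(w)=\|\nabla w\|_2^2+\kappa_*\|w\|_2^2$.

By (3.1) and (4.2), $Q_*\ge\frac12\|\cdot\|_{H^1}^2$ on $X$. Compactly supported functions are dense in $X$. In case 3, this is seen by cutting off and then applying $1-\mathcal E_{h_*}$.

Put $J_*(w)=\frac12Q_*(w)-\frac13\int w^3$ on $X$. A critical point satisfies $Q_*(w)=\int w^3$. Hence

$$
J_*(w)=\frac16\int w^3\ge0,\qquad\text{and}\qquad\|w\|_{H^1}\ge c\ \text{ if }w\ne0.\tag{4.4}
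$$

*The critical values are countable.* Give $X$ the inner product $Q_*$. For $w\in X$, the form $(\xi,\xi')\mapsto\int w\xi\xi'$ is compact. This follows by approximating $w$ in $L^3$ by bounded, compactly supported functions and using Rellich's theorem. So the Hessian of $J_*$ is the identity minus a compact self-adjoint operator.

At a critical point, the analytic implicit function theorem solves the component of $\nabla J_*=0$ orthogonal to the kernel of the Hessian. The nearby critical points then correspond, with the same values, to the critical points of a real-analytic function of finitely many variables. By the Łojasiewicz inequality [13], such a function has only one critical value near a given critical point.

Since $X$ is separable, $J_*$ has countably many critical values. Let $\Sigma$ be the set of their finite sums, with repetitions allowed.

*Local limits are critical.* Suppose that the conclusion fails for some $E$ and $M$. Along a subsequence there are $w_n$ with

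$$
Q_n(w_n)\le M,\qquad J_n(w_n)=E,\qquad\|\mathcal A_nw_n-w_n^2\|_2\to0 .
$$

We show that $E\in\Sigma$.

Take any points $x_n$, chosen among the grid vertices in cases 2 and 3, and translate $x_n$ to the origin. Along a subsequence, $w_n$ converges to some $w\in H^1(\mathbb R^2)$, weakly in $H^1_{\rm loc}$ and strongly in $L^q_{\rm loc}$ for $q<\infty$. We call $w$ a local limit. It lies in $X$, since in case 3 we have $\|\mathcal I_{h_n}w_n\|_2^2\le M/m_n\to0$.

For a compactly supported $\xi\in X$, choose test functions $\xi_n$ as follows.

- If $h_*=0$, take $\xi_n=\xi$. Then $\kappa_n+m_n=1$ for large $n$, and $\mathcal I_{h_n}\xi\to\xi$ in $L^2$.
- If $h_*=\infty$, take $\xi_n=\xi-\mathcal E_{h_n}\xi$. Then $\kappa_n\to1$, $\mathcal I_{h_n}\xi_n=0$, and $\|\mathcal E_{h_n}\xi\|_{H^1}\le C\|\xi\|_1/h_n$.
- Otherwise take $\xi_n(x)=\xi(h_*x/h_n)$. Then $\mathcal I_{h_n}\xi_n\to\mathcal I_{h_*}\xi$ in $L^2$, and $\mathcal I_{h_n}\xi_n=0$ in case 3.

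In every case $\|\xi_n-\xi\|_{H^1}\to0$, and

$$
0=\lim_n(\mathcal A_nw_n-w_n^2,\xi_n)=Q_*(w,\xi)-(w^2,\xi).
$$

So $w$ is a critical point of $J_*$.

*Splitting of the energy.* Passing to subsequences, choose sequences $x_n^1,\dots,x_n^j$ whose mutual distances tend to infinity and whose local limits $w^1,\dots,w^j$ are nonzero. Then $\sum_i\|w^i\|_{H^1}^2\le2M$, so (4.4) bounds $j$. We may therefore take a family, possibly empty, that cannot be enlarged along any subsequence.

Tile the torus by squares of side between $1$ and $2$. Let $s_n(R)$ be the largest value of $\|w_n\|_{L^3(S)}$ over the tiles $S$ at distance at least $R$ from all the $x_n^i$. Then

$$
\lim_{R\to\infty}\limsup_{n}s_n(R)=0,
$$

because otherwise Rellich's theorem would give one more nonzero local limit.

Since $\|w_n\|_{L^3(S)}^2\le C\|w_n\|_{H^1(S)}^2$, these tiles contribute at most $CMs_n(R)$ to $\int|w_n|^3$. They cover the complement of the balls of radius $R+3$ about the $x_n^i$, and on these balls the convergence is strong in $L^3$. Thus $\int w_n^3\to\sum_i\int(w^i)^3$. By (4.4),

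$$
E=\frac16\int w_n^3+\frac12(\mathcal A_nw_n-w_n^2,w_n)\longrightarrow\sum_iJ_*(w^i)\in\Sigma .\qquad∎
$$

When $m$ is large, the energy of a fixed nonnegative bump is of order $m$. The next lemma removes this excess during a short initial layer.

**Lemma 4.4.** *There are constants $a_1,E_0>0$ and, for large $n$, times $t_n\in[0,1]$ and even functions $\phi_n$ with $0\le\phi_n\le C$, such that the following holds. For $0\le a\le a_1$, the solution of (4.1) with $g_a(0)=a\phi_n$ exists on $[0,t_n]$, and*

$$
\sup_{[0,t_n]}\big(\|g_a\|_2^2+\|g_a\|_4^2\big)\le E_0,\qquad J(g_a(t_n))\le E_0,\qquad J(g_{a_1}(t_n))\le-2 .
$$

*Proof.* Fix a nonzero $\beta\in C_c^\infty((-1,1)^2)$ that is nonnegative and even in each variable. If $m_*<\infty$, take $\phi_n=\beta$, $t_n=0$, and $a_1$ large.

Let now $m_*=\infty$. Then $h\ge1$ for large $n$, by (4.2). Put $t_n=m^{-1/4}$ and $\phi_n=\psi+\chi$, where

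$$
\psi(x)=\beta(4x)-(4h)^{-2}\beta(x/h),\qquad\chi=(4h)^{-2}\|\beta\|_\infty\mathbf 1_{(-h,h)^2}.
$$

Then $0\le\phi_n\le2\|\beta\|_\infty$, $\mathcal I_h\psi=0$ and $\mathcal I_h\chi=\chi$. In particular, $Q(\psi)\le C$.

The $L^3$ norm of the second term of $\psi$ is less than one sixth of that of the first. Expanding the cube and using Hölder's inequality gives $\int\psi^3\ge c$. We can thus fix $a_1$ such that $J(a_1\psi)\le-3$ for all large $n$.

*Evolution of $\chi$.* We have $(\chi,w)=(\chi,\mathcal I_hw)\le Cm^{-1/2}Q(w)^{1/2}$, that is, $\|\mathcal A^{-1/2}\chi\|_2^2\le C/m$. By the spectral theorem,

$$
Q(e^{-t_n\mathcal A}\chi)\le\frac C{mt_n^2}\to0.\tag{4.5}
$$

We also need a bound inside the layer. Duhamel's formula gives

$$
e^{-t\mathcal A}\chi=e^{-(\kappa+m)t}e^{t\Delta}\chi+\int_0^tme^{-(\kappa+m)s}e^{-(t-s)\mathcal A}(1-\mathcal I_h)(e^{s\Delta}\chi-\chi)\,ds .
$$

Since $\|\chi(\cdot+y)-\chi\|_2^2\le C|y|$, we have $\|e^{s\Delta}\chi-\chi\|_2\le Cs^{1/4}$. By (2.1) and (4.3), $\|e^{-t\mathcal A}\|_{2\to4}\le Ct^{-1/4}$. Hence

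$$
\|e^{-t\mathcal A}\chi\|_4\le C+C\int_0^tme^{-ms}(t-s)^{-1/4}s^{1/4}\,ds\le C,
$$

as the substitution $\sigma=ms$ shows.

*The nonlinear solution.* Write

$$
g_a(t)=ae^{-t\mathcal A}\psi+ae^{-t\mathcal A}\chi+\int_0^te^{-(t-s)\mathcal A}(1+p)g_a^2\,ds .
$$

The sum of the first two terms is bounded in $L^2$ and in $L^4$ by a constant $M_0$. As long as both norms of $g_a$ are at most $M_0+1$, Lemma 4.2 applies, and the last term has $Q^{1/2}$-norm at most $C\sqrt t$. Since $t_n\to0$, this bound on $g_a$ persists on $[0,t_n]$ for large $n$.

Together with (4.5), this shows that $g_a(t_n)-ae^{-t_n\mathcal A}\psi\to0$ in the norm $Q^{1/2}$, uniformly in $a$. Finally,

$$
Q(e^{-t\mathcal A}\psi)\le Q(\psi),\qquad\|e^{-t\mathcal A}\psi-\psi\|_2^2\le tQ(\psi).
$$

Using (2.1) for the cubic term, we conclude that $J(g_a(t_n))\le J(a\psi)+o(1)$. ∎

*Proof of Theorem 4.1.* Fix $E>E_0$ with $E\notin\Sigma$. For $a\in[0,a_1]$ write $g=g_a$ and $Y=\|g\|_2^2$. Let $[t_n,T_a)$ be the maximal interval on which the solution exists and $Y<8E$. We take $n$ large throughout.

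**The energy stays below $E$.** As long as $Y\le8E$ and $J\le E$, inequalities (2.1) and (4.3) give

$$
Q=2J+\frac23\int g^3\le2E+CEQ^{1/2}.
$$

So $Q\le M$ for a constant $M$. By Lemma 4.2, the solution continues, and $\|p\|_\infty+\|pg^2\|_2\le C\varepsilon_n$. With $G=\mathcal Ag-g^2$, we have

$$
\frac{d}{dt}J(g)=-\|G\|_2^2+(G,pg^2)\le-\|G\|_2\big(\|G\|_2-C\varepsilon_n\big).
$$

Neither $E$ nor $-1$ belongs to $\Sigma$. By Lemma 4.3, this derivative is negative whenever $J(g)$ equals one of these two values.

Hence $J(g_a)<E$ on $[t_n,T_a)$ for every $a$, and $J(g_{a_1})<-1$ on $[t_n,T_{a_1})$. If $T_a<\infty$, the solution extends beyond $T_a$ and $Y(T_a)=8E$.

**Large solutions exit strictly.** If $T_a<\infty$, then at that time $Q\ge Y=8E$, and

$$
\frac12\frac{dY}{dt}=\frac12Q-3J+\int pg^3\ge4E-3E-C\varepsilon_n>0 .
$$

By continuous dependence, $\mathcal O_+:=\{a:T_a<\infty\}$ is open in $[0,a_1]$.

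**Small solutions remain small.** By (2.1) and (4.3), $\int|g|^3\le CY^{1/2}Q$. So there is a constant $Y_0\in(0,8E)$ such that $Y\le Y_0$ implies $\int|g|^3\le Q/4$. In that case

$$
J(g)\ge0,\qquad\frac12\frac{dY}{dt}=-Q+\int(1+p)g^3\le0 .
$$

Therefore the set

$$
\mathcal O_-:=\{a:\ Y(t)<Y_0\text{ for some }t\in[t_n,T_a)\}
$$

is disjoint from $\mathcal O_+$. It is open and contains $0$. It does not contain $a_1$, whose energy stays negative.

**Conclusion.** Since $[0,a_1]$ is connected, some $a$ lies in neither set. Its solution is global, and $Y_0\le Y(t)<8E$ for all $t\ge t_n$. In the original variables,

$$
0\le\tilde v_0\le Ca_1\lambda,\qquad\|\tilde v(t)\|_{L^2(D)}^2=\tfrac14\lambda d_v\,Y(\lambda t).
$$

For large $n$, this guess satisfies the conclusion of the theorem with $c_0=1/n$. That contradicts the choice of the sequence. ∎

### 4.2. Synchronization above the threshold

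From now on, norms are taken on $D$.

**Theorem 4.5 (Upper bound).** *There is an absolute constant $C_0$ with the following property. Let $\rho\ge2$, $\mu_u=0$, and*

$$
\Lambda_v\ge\max\{F,\ C_0\,\rho/\log\rho\}.
$$

*Then, for every truth and every admissible guess, the solution of (3.4) is global and*

$$
\|e(t)\|_1+\|f(t)\|_1\le C\exp(-Ft)\big(\|e(0)\|_1+\|f(0)\|_1\big),\qquad t\ge0.\tag{4.6}
$$

*Moreover, $\|e(t)\|_2+\|f(t)\|_2=O(\exp(-Ft))$, with a constant depending on the data and the parameters.*

The rate cannot be improved, as the truth $(1,0)$ and the nudged solution $(1-\exp(-Ft),0)$ show.

The proof uses two lemmas. For a function $V(t,x)\ge0$, define

$$
\mathcal K(V):=\sup_{s\ge0}\Big\|\int_0^\infty\exp(-\Lambda_vt)\,P_{d_vt}V(s+t)\,dt\Big\|_\infty .
$$

**Lemma 4.6.** *There is an absolute $c_1>0$ with the following property. Let $\Lambda_v>0$, and let*

$$
\partial_te=d_u\Delta e-Fe-R,\qquad\partial_tf=d_v\Delta f-(F+k)f-\mu_v\mathcal I_Hf+R .
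$$

*Suppose that $|R-qe|\le V|f|$ with $q,V\ge0$, and that all these functions are bounded on bounded time intervals. If $\mathcal K(V)\le c_1$, then (4.6) holds.*

*Proof.* Fix $T>0$, and put

$$
Z=\|e(0)\|_1+\|f(0)\|_1,\qquad N(w)=\int_0^T\exp(Ft)\|w(t)\|_1\,dt .
$$

Testing the first equation with approximations of $\operatorname{sign}e$ gives

$$
\exp(FT)\|e(T)\|_1+N(qe)\le Z+N(Vf).\tag{4.7}
$$

In particular, $N(R)\le Z+2N(Vf)$, whatever the size of $q$.

Next, let $w$ solve $\partial_tw=d_v\Delta w-\mu_v\mathcal I_Hw$ on $D$. It is the sum of the reflected images of the planar solution with data $w(0)\mathbf 1_D$, because the reflections preserve the grid. After rescaling, Lemma 3.2 gives

$$
\int_0^\infty\big(\Lambda_v\|w\|_1+\mu_v\|\mathcal I_Hw\|_1\big)\,dt\le C\|w(0)\|_1 .
$$

Put $S=R+\Lambda_vf-\mu_v\mathcal I_Hf$. Duhamel's formula for $f$ now gives

$$
N(S)\le C\big(Z+N(R)\big)\le C_1\big(Z+N(Vf)\big).\tag{4.8}
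$$

On the other hand, $\partial_tf=d_v\Delta f-(F+k+\Lambda_v)f+S$. Hence

$$
\exp(Ft)|f(t)|\le\exp(-\Lambda_vt)P_{d_vt}|f(0)|+\int_0^t\exp\big(Fs-\Lambda_v(t-s)\big)P_{d_v(t-s)}|S(s)|\,ds .
$$

Since the heat kernel is symmetric and has mass one, this implies

$$
N(Vf)\le\mathcal K(V)\big(Z+N(S)\big),\qquad\exp(FT)\|f(T)\|_1\le Z+N(S).\tag{4.9}
$$

If $\mathcal K(V)\le1/(2C_1)$, then (4.8) and (4.9) give $N(S)+N(Vf)\le CZ$. Inserting this in (4.7) and (4.9) proves (4.6). ∎

The next lemma is the source of the logarithm.

**Lemma 4.7.** *Let $\rho\ge2$ and $\Lambda_v\ge F$. Let $U$ solve $\partial_tU=d_u\Delta U+F(1-U)-W$ on $(0,\infty)\times D$ with Neumann conditions. Suppose that $0\le U\le1$, and that $W\ge0$ is bounded on bounded time intervals. Then*

$$
\mathcal K(\sqrt W)\le C\Big(\frac{\rho}{\Lambda_v\log\rho}\Big)^{1/2}.
$$

*Proof.* Fix $s\ge0$, $y\in D$ and $\tau>0$, and put

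$$
\zeta=\int_{d_v\tau}^{d_u\tau}\Gamma_\sigma(\cdot,y)\,d\sigma .
$$

Then $\int\zeta\le d_u\tau$. Also $\Delta\zeta=\Gamma_{d_u\tau}(\cdot,y)-\Gamma_{d_v\tau}(\cdot,y)$, so $(U,\Delta\zeta)\le1$. Testing the equation with $\zeta$ gives

$$
\int_0^\tau(W(s+t),\zeta)\,dt\le d_u\tau(2+F\tau).
$$

For $t\in[\tau/2,\tau]$ and $\sigma\ge d_v\tau$, property (2.2) gives $\Gamma_\sigma\ge\frac{d_v\tau}{2\sigma}\Gamma_{d_vt}$. Thus $\zeta\ge\frac12d_v\tau(\log\rho)\Gamma_{d_vt}(\cdot,y)$, and

$$
\int_{\tau/2}^\tau\big(P_{d_vt}W(s+t)\big)(y)\,dt\le\frac{2\rho\,(2+F\tau)}{\log\rho}.
$$

By the Cauchy–Schwarz inequality in space and time,

$$
\int_{\tau/2}^\tau\big(P_{d_vt}\sqrt{W(s+t)}\big)(y)\,dt\le\Big(\frac{\tau(2+F\tau)\rho}{\log\rho}\Big)^{1/2}.
$$

Multiply by $\exp(-\Lambda_v\tau/2)$ and sum over $\tau=2^j/\Lambda_v$, $j\in\mathbb Z$, using $F\le\Lambda_v$. ∎

*Proof of Theorem 4.5.* **Global existence.** Since $\mu_u=0$, the maximum principle gives $0\le\tilde u\le1$, whatever the sign of $\tilde v$. Duhamel's formula for $1-\tilde u$ then gives

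$$
\int_0^t\exp(-F(t-s))\,P_{d_u(t-s)}(\tilde u\tilde v^2)(s)\,ds\le1 .
$$

By (2.2), $\Gamma_{d_vt}\le\rho\,\Gamma_{d_ut}$. Therefore

$$
\|\tilde v(t)\|_\infty\le\|\tilde v_0\|_\infty+\rho+\mu_v\int_0^t\exp(-F(t-s))\|\mathcal I_Hf(s)\|_\infty\,ds.\tag{4.10}
$$

The same argument with zero gain shows that the truth is global and that $v\le\|v_0\|_\infty+\rho$. Gronwall's inequality in (4.10) then shows that the nudged solution is global.

**Decay in $L^1$.** The errors satisfy the equations of Lemma 4.6 with $R=\tilde u\tilde v^2-uv^2$. Put $q=\tilde v^2$ where $\tilde u\ge u$, and $q=v^2$ elsewhere. Then

$$
R=qe+\min\{u,\tilde u\}(v+\tilde v)f .
$$

Since $u,\tilde u\in[0,1]$, we may take $V=\sqrt{uv^2}+\sqrt{\tilde u\tilde v^2}$. Lemma 4.7, applied to $u$ and to $\tilde u$, gives $\mathcal K(V)\le CC_0^{-1/2}$. For large $C_0$, Lemma 4.6 yields (4.6).

**Decay in $L^2$.** We have $\|\mathcal I_Hf\|_\infty\le H^{-2}\|f\|_1$. So (4.6) and (4.10) bound $\tilde v$ uniformly in time, and $(e,f)$ solves a linear system with bounded coefficients. Heat smoothing over a unit time interval bounds its $L^2$ norm at time $t+1$ by a fixed multiple of its $L^1$ norm at time $t$. ∎

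Together, the two theorems give (1.2).

**Corollary 4.8 (The threshold).** *There are absolute constants $c,C>0$ with the following property. Let $F,k\le1$, $d_u\le F$, and $\rho\ge\rho_0$, where $\rho_0$ depends only on $F$.*

1. *If $\Lambda_v\le c\rho/\log\rho$, then (3.4) is not globally synchronizing for any $\mu_u\ge0$.*
2. *If $\Lambda_v\ge C\rho/\log\rho$ and $\mu_u=0$, then (3.4) is globally synchronizing.*
3. *If $\Lambda_v\le c\rho$ and $\mu_u\ge\rho\mu_v$, then (3.4) is not globally synchronizing.*

*In particular, among globally synchronizing choices of $(\mu_u,\mu_v,H)$, the infimum of $\mu_v$ is of order $\rho/\log\rho$. The least number of cells $H^{-2}$ is of order $d_u/(d_v^2\log\rho)$.*

*Proof.* Take $c=c_0/6$ and $\rho_0$ large. In case 1 we have $\lambda\le2c\rho/\log\rho\le\rho$ and $\log(2+\rho^2/F)\le3\log\rho$. So $\varepsilon\le c_0$, and Theorem 4.1 applies. Case 2 is Theorem 4.5.

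In case 3 we may assume $\Lambda_v\ge2$, since case 1 applies otherwise. Then $\lambda\le2\Lambda_v$ and $\Lambda_u\ge\rho\Lambda_v$, so $\varepsilon\le2c\log4\le c_0$. ∎

Parts 2 and 3 overlap when $C\rho/\log\rho\le\Lambda_v\le c\rho$. In this range, nudging $v$ alone is globally synchronizing, and adding strong feedback from exact observations of $u$ destroys that property.

Theorem 4.1 also limits results for bounded guesses. Under the assumptions of the corollary, synchronization from all admissible guesses with $\tilde v_0\le v_{\max}$ requires

$$
F+k+\Lambda_v\ge\min\{c_0v_{\max},\ c\rho/\log\rho\}.
$$

So a sufficient condition on $\Lambda_v$ that does not involve $\rho$ must grow at least linearly in $v_{\max}$.

### 4.3. Synchronization of the clipped scheme

The truth in Theorem 4.1 is stationary, so the threshold for (3.4) is the same if only stationary truths are considered. We now show that these truths can be recovered from far fewer cells.

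**Theorem 4.9.** *Let $d_u,d_v,F,k>0$ be arbitrary. There are absolute constants $C_2,C_3$ such that the following holds.*

1. *If a truth satisfies $uv\le\Theta$ at all times and $\Lambda_v\ge C_2\Theta$, then Algorithm 3.4 has a global solution satisfying (4.6) for every admissible guess.*
2. *Every stationary truth satisfies $uv\le C_3(F+k)$.*

*Hence, with $\Theta=C_3(F+k)$, Algorithm 3.4 recovers every stationary truth as soon as $\Lambda_v\ge C_2C_3(F+k)$.*

*Proof.* **Part 1.** The maximum principle gives $0\le\tilde u\le1$. The solution is global because $r_\Theta$ grows at most linearly in $\tilde v$. Since $uv^2=r_\Theta(u,v)$, the errors satisfy the equations of Lemma 4.6 with

$$
R=\big[r_\Theta(\tilde u,\tilde v)-r_\Theta(u,\tilde v)\big]+\big[r_\Theta(u,\tilde v)-r_\Theta(u,v)\big].
$$

The first bracket is $qe$ with $0\le q\le\tilde v^2$. The second is at most $2\Theta|f|$ in absolute value. As $\mathcal K(2\Theta)=2\Theta/\Lambda_v$, we may take $C_2=2/c_1$.

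**Part 2.** Extend the stationary solution to $\mathbb R^2$ by reflection, and translate so that $uv$ attains its maximum $M$ at the origin. We may assume $M\ge F+k$. Then $v>0$ by the strong maximum principle.

Put $r=(d_v/M)^{1/2}$, and let $B_r$ be the disc of radius $r$ about the origin. The equation for $v$ gives $|\Delta v|\le r^{-2}v$. By Harnack's inequality,

$$
c\,v(0)\le v\le C\,v(0)\qquad\text{on }B_r .
$$

On $B_r$ we thus have $-d_u\Delta u+\alpha u=F$, where $\alpha=F+v^2$ lies between constants $\alpha_-$ and $\alpha_+\le C\alpha_-$. Let $u_2$ solve the same equation with zero boundary values, and put $u_1=u-u_2$. Then $u_1$ is nonnegative and subharmonic. By comparison,

$$
\frac{F\,(1-|x|^2/r^2)}{\alpha_++4d_u/r^2}\le u_2(x)\le\min\Big\{\frac F{\alpha_-},\frac{Fr^2}{4d_u}\Big\}.
$$

So the value of each $u_i$ at the origin is at most $C$ times its mean over $B_r$. Together with the bound on $v$, this gives

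$$
\int_{B_r}uv\ge c_2Mr^2=c_2d_v\tag{4.11}
$$

for an absolute constant $c_2>0$.

Testing the equation for $v$ with $\xi^2/v$, where $\xi$ is Lipschitz and compactly supported, gives

$$
\int uv\,\xi^2\le d_v\int|\nabla\xi|^2+(F+k)\int\xi^2 .
$$

For $a>1$, take $\xi=1$ on $B_r$, $\xi=\log(ar/|x|)/\log a$ on $B_{ar}\setminus B_r$, and $\xi=0$ elsewhere. With (4.11), we obtain

$$
c_2\le\frac{2\pi}{\log a}+\frac{\pi a^2(F+k)}M .
$$

The choice $\log a=4\pi/c_2$ gives $M\le C_3(F+k)$. ∎

## 5. Conclusion

For $F,k\le1$, $d_u\le F$ and large $\rho$, global synchronization of the continuous algorithm of [19] on the unit square needs a gain of order $\rho/\log\rho$ and order $d_u/(d_v^2\log\rho)$ cells. Both orders are attained by observing the autocatalyst alone. For stationary truths, clipping the reaction reduces the number of cells by a factor of order at least $\rho/((F+k)\log\rho)$.

The lower bound has three limits. First, its guesses are found by a threshold argument, and we do not know whether the failing guesses contain an open set. Second, the constant $c_0$ comes from compactness and is not explicit, so the bound says nothing about the experiments of [19], where $\rho=2$. Third, we have not treated the fully discrete scheme.

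It also remains open whether some other algorithm can recover all time-dependent truths from a number of cells that stays bounded as $d_u$ grows with $d_v$, $F$ and $k$ fixed.
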